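# LOW-GAIN ROUTING HAS ONE EQUILIBRIUM: A PROOF FROM ONE DERIVATIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model that trains only on the queries routed to it can settle at different competence levels depending on where it starts. Anonymous (2026) prove that, in their scalar model, a routing gain of at most one leaves a single, globally attracting equilibrium. Their argument first establishes weak monotonicity of the drift and then excludes an interval of equilibria by contradiction. We replace both stages with one differentiation. When the gap to maximal competence is measured on a logarithmic scale $y$, the normalized drift has slope at most $1-e^y$ and is therefore strictly decreasing. The proof includes gain exactly one, boundary equilibria, and responses that are nonmonotone or only absolutely continuous. The same inequality gives an optimal $1/t$ convergence bound. For logistic routers, one quadratic replaces the Schwarzian-derivative argument that bounds the number of equilibria.

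## 1 INTRODUCTION

In learning to defer, a router divides queries between a predictor and an expert (Madras et al., 2018; Mozannar & Sontag, 2020). If the predictor keeps training on its share, the division feeds back on itself. For example, a small student model that loses its arithmetic queries to a fallback also loses its arithmetic practice, which gives the router a further reason to defer.

Anonymous (2026), which we call the *source paper*, model this loop by a scalar differential equation. None of their results is labelled a theorem. We take the main one to be their Proposition 3, whose part (b) is the uniqueness certificate behind the theoretical claim in their abstract: a response of gain $G\le1$ has a unique, globally attracting equilibrium.

Our starting point is that $G$ is an ordinary slope in a suitable coordinate. In that coordinate, practice and forgetting are separate summands, and the proof reduces to

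$$\text{slope of practice}\;\le\;1\;<\;\text{slope of forgetting}. \tag{1}$$

**Contributions.** (i) **A one-stage proof.** We prove the certificate under its original hypotheses, with no equality case to analyze and no argument by contradiction.

(ii) **A sharp rate from the same inequality.** Integrating the slope bound gives a convergence estimate that is uniform over responses and initial states.

(iii) **An elementary count for logistic routers.** The source paper's three-equilibrium bound and its critical temperature both follow from a single quadratic.

## 2 RELATED WORK

**Competence under routing.** The model, Proposition 1, Corollary 2, and the equilibrium count and critical temperature in Proposition 4 come from Anonymous (2026). Their Appendix E.1 is the closest earlier work and contains the only previous proof of the certificate that we know. Section 4 compares the two arguments. Huang & Vishnoi (2026) and Lambiotte (2026) establish bistability in different models of human skill under AI use.

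**Changes of variable and graphical tests.** The substitution $y=-\log(1-x)$ is the classical cumulative-hazard transform. Lee et al. (2019) use it to remove the saturation factor from susceptible–infected epidemic dynamics, and it does the same job here. Dividing a drift by a positive factor and comparing two curves is also standard (Ludwig et al., 1978), as is comparing a feedback law with a steady-state response (Angeli et al., 2004). Our contribution is their application to this certificate.

**Contraction.** Uniqueness in performative prediction is commonly obtained from a contraction mapping (Perdomo et al., 2020; Brown et al., 2022). Choosing coordinates in which a flow contracts is the approach of Lohmiller & Slotine (1998). Margaliot et al. (2016) allow contraction to fail on a repelling boundary. Here the equilibrium can lie on the boundary, and convergence need not be exponential. Our proofs rely on none of these results.

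## 3 EXPOSURE, GAIN, AND EQUILIBRIUM

### 3.1 PRACTICE AND FORGETTING SET THE DRIFT

Competence $a$ lies in $[a_{\min},a_{\max}]$, an interval of length $D>0$. A *response* $\rho(a)\in[0,1]$ gives the fraction of queries on which the student trains. For a learning rate $\kappa>0$ and an interference rate $\mu>0$,

$$\dot a=\kappa\rho(a)(a_{\max}-a)-\mu(a-a_{\min}),\qquad \varphi=\kappa/\mu. \tag{2}$$

The drift is nonnegative at $a_{\min}$ and equals $-\mu D$ at $a_{\max}$. For continuous $\rho$, solutions therefore exist in the interval for all $t\ge0$. Our convergence statements apply to every solution.

A constant response $v$ has equilibrium $a^*(v)=(a_{\min}+\varphi v a_{\max})/(1+\varphi v)$, and $a_{\rm prac}=a^*(1)$ is the *practiced level*. *Greedy routing* with bar $\theta$ is the response $\mathbf 1\{a\ge\theta\}$. Upgrading the fallback raises the bar.

### 3.2 CONDITIONS FOR PRESERVATION, UNIQUENESS, AND CONVERGENCE

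**Proposition 1** (Preservation and uniqueness; Proposition 3 of the source paper)**.**

*(a) Under greedy routing, a bar $\theta_1\in(a_{\min},a_{\max})$ defers a student at $a_{\rm prac}$ exactly when $\varphi<(\theta_1-a_{\min})/(a_{\max}-\theta_1)$. Suppose the bar rises from $\theta_0\in(a_{\min},a_{\rm prac})$ to $\theta_1$ while competence is $a_0\in[\theta_0,\theta_1)$. Restoring $\theta_0$ after time $s$ leads back to $a_{\rm prac}$ exactly when*

$$s\le s^*=\frac1\mu\log\frac{a_0-a_{\min}}{\theta_0-a_{\min}}.$$

*If $\mu=0$, competence is constant in the absence of exposure.*

*(b) Let $\rho$ be continuously differentiable, with gain*

$$G=\sup_a\ \varphi\rho'(a)(a_{\max}-a)\le1 .$$

*Then Eq. (2) has exactly one equilibrium $a_\infty$, and every solution converges to it. The same holds for absolutely continuous $\rho$, with $G$ an essential supremum.*

Part (b) is proved in Section 4. Part (a) is a direct calculation with a linear equation, which we include in Appendix A without claiming to improve it.

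**Corollary 2** (Dispersed thresholds)**.** *Let $\rho(a)=F_0((a-\theta)/w)$, where the distribution function $F_0$ has density at most $M$. If $w\ge\varphi DM$, then for every $\theta$ there is a unique, globally attracting equilibrium.*

Indeed, this response is Lipschitz and has $G\le\varphi DM/w$. The next statement, which is not in the source paper, makes the attraction quantitative.

**Proposition 3** (Uniform convergence rate)**.** *Under the hypotheses of Proposition 1(b), every solution satisfies*

$$|a(t)-a_\infty|\le\frac{2D}{\mu t}\qquad(t>0). \tag{3}$$

*The constant $2$ cannot be lowered. For every $\gamma>1$, some continuously differentiable response of gain $\gamma$ has more than one equilibrium.*

The source paper also studies logistic routers with temperature $T>0$ and center $\theta$,

$$\rho_T(a)=\sigma\!\left(\frac{\ell(a)-\ell(\theta)}T\right),\qquad\sigma(z)=\frac1{1+e^{-z}} .$$

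The link $\ell$ is $\log a$, $\log(a-c)$, or $\log\frac a{1-a}$. Its domain must contain both $\theta$ and $[a_{\min},a_{\max}]$.

**Proposition 4** (Logistic routers; Appendices E.3–E.4 of the source paper)**.** *(a) Each of these responses has at most three equilibria, of which at most two attract. (b) For the log link, there is a unique, globally attracting equilibrium for every $\theta>0$ if and only if*

$$T\ge T_c=\frac{\sqrt{a_{\rm prac}}-\sqrt{a_{\min}}}{\sqrt{a_{\rm prac}}+\sqrt{a_{\min}}}. \tag{4}$$

*The shifted-log case follows by subtracting $c$ from all competence levels and centers.*

Propositions 3 and 4 are proved in Appendices A and B.

## 4 RESULT 1: ONE DERIVATIVE PROVES THE CERTIFICATE

**Proof of Proposition 1(b).** Write each $a<a_{\max}$ as $a=a_{\max}-De^{-y}$ with $y\ge0$. Then Eq. (2) reads

$$\dot a=\mu\,(a_{\max}-a)\,K(y),\qquad K(y)=1+\varphi\rho(a)-e^y. \tag{5}$$

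Since $da/dy=a_{\max}-a$,

$$K'(y)=\varphi\rho'(a)(a_{\max}-a)-e^y\;\le\;1-e^y\;<\;0\qquad(y>0). \tag{6}$$

Thus $K$ decreases strictly from $K(0)=\varphi\rho(a_{\min})\ge0$ to $-\infty$. The drift therefore has exactly one zero $a_\infty$. It points toward $a_\infty$ everywhere else, including at $a_{\max}$. By compactness, its magnitude has a positive lower bound outside any neighborhood of $a_\infty$. Every solution therefore enters any given interval around $a_\infty$ and stays there.

For absolutely continuous $\rho$, the function $K$ is locally absolutely continuous and Eq. (6) holds almost everywhere, which gives the same strict decrease. □

**The equality case disappears.** The source proof works with $H=\dot a/\mu$ in two stages:

1. It differentiates $H$ and discards the term $-\varphi\rho$ to obtain $H'\le0$.
2. It supposes that $H$ has two zeros and deduces that $H$ vanishes between them. It then solves for $\rho$ on that interval, differentiates the resulting formula, and contradicts $G\le1$.

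The second stage ends with the inequality $D/(a_{\max}-a)>1$, which is our $e^y>1$. Eq. (6) shows that this inequality suffices when applied at every interior point. The estimate on $H'$, the interval of zeros, the reconstruction of $\rho$, and the contradiction all drop out. Both proofs pass from the sign of the drift to attraction in the same standard way.

**A weaker hypothesis suffices.** The proof uses the gain only to obtain $K'<0$. Uniqueness and global attraction therefore hold whenever

$$\varphi\rho'(a)(a_{\max}-a)<\frac{D}{a_{\max}-a}\quad\text{for almost every }a\in(a_{\min},a_{\max}). \tag{7}$$

At the midpoint of the competence range, this doubles the permitted slope of the response.

## 5 RESULT 2: THE SAME INEQUALITY GIVES THE OPTIMAL RATE

In the new coordinate, Eq. (5) is simply $\dot y=\mu K(y)$, and Eq. (6) gives $K'(y)\le-y$. The distance $d$ to equilibrium in this coordinate consequently obeys $\dot d\le-\mu d^2/2$, which integrates to Eq. (3).

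The bound is asymptotically attained when $\varphi\rho=y$ near $a_{\min}$. Practice then cancels forgetting to first order, so $G\le1$ alone cannot guarantee an exponential rate. Appendix A gives the details.

## 6 RESULT 3: A QUADRATIC COUNTS THE LOGISTIC EQUILIBRIA

The source paper obtains its three-equilibrium bound from the Schwarzian derivative of $a^*\circ\rho_T$. That argument uses the composition rule, Möbius invariance, and a convexity property, with separate cases for $T<1$, $T=1$, and $T>1$.

Appendix B uses only the fact that $1/\ell'$ is a polynomial of degree at most two. Equilibria are the zeros of a log-odds comparison, which the source paper already uses for $T>T_c$. The critical points of this comparison solve a quadratic equation, so Rolle's theorem gives the count at all temperatures. Completing the square gives $T_c$.

## 7 IMPLICATIONS AND SCOPE

**Check where the router is steep.** A router that fails $G\le1$ may still satisfy Eq. (7), provided its steep part lies well above $a_{\min}$. Both tests require the same information about the response.

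**Scope.** The original proof of the certificate is already short, and our saving is the reduction from two stages to one. All results here concern the scalar flow. They do not address neural-network updates or the source paper's experiments, and the unique equilibrium may be as low as $a_{\min}$.

## 8 CONCLUSION

On the logarithmic scale of the remaining competence gap, the routing gain is the largest slope of the practice term, while the forgetting term has slope $e^y$. Comparing the two proves the uniqueness certificate, weakens its hypothesis, and determines the worst-case rate of convergence.

## AI USE STATEMENT

This paper, including its proofs, was written by a language model. The proofs have not been formally verified.

## REFERENCES

David Angeli, James E. Ferrell, Jr., and Eduardo D. Sontag. Detection of multistability, bifurcations, and hysteresis in a large class of biological positive-feedback systems. *Proceedings of the National Academy of Sciences*, 101(7):1822–1827, 2004.

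Anonymous. Learning to defer when routing changes competence. Manuscript under double-blind review for ICLR 2027, 2026.

Gavin Brown, Shlomi Hod, and Iden Kalemaj. Performative prediction in a stateful world. In *International Conference on Artificial Intelligence and Statistics*, 2022.

Lingxiao Huang and Nisheeth K. Vishnoi. Path dependence under adaptive AI delegation. *arXiv preprint arXiv:2603.02950*, 2026.

Renaud Lambiotte. Skill erosion, individual memory and the reversibility of AI adoption. *arXiv preprint arXiv:2611.04886*, 2026.

Chul-Ho Lee, Srinivas Tenneti, and Do Young Eun. Transient dynamics of epidemic spreading and its mitigation on large networks. *arXiv preprint arXiv:1903.00167*, 2019.

Winfried Lohmiller and Jean-Jacques E. Slotine. On contraction analysis for non-linear systems. *Automatica*, 34(6):683–696, 1998.

D. Ludwig, D. D. Jones, and C. S. Holling. Qualitative analysis of insect outbreak systems: The spruce budworm and forest. *Journal of Animal Ecology*, 47(1):315–332, 1978.

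David Madras, Toniann Pitassi, and Richard Zemel. Predict responsibly: Improving fairness and accuracy by learning to defer. In *Advances in Neural Information Processing Systems*, 2018.

Michael Margaliot, Eduardo D. Sontag, and Tamir Tuller. Contraction after small transients. *Automatica*, 67:178–184, 2016. arXiv:1506.06613.

Hussein Mozannar and David Sontag. Consistent estimators for learning to defer to an expert. In *International Conference on Machine Learning*, 2020.

Juan Perdomo, Tijana Zrnic, Celestine Mendler-Dünner, and Moritz Hardt. Performative prediction. In *International Conference on Machine Learning*, 2020.

## A PROOFS FOR SECTION 3

Under constant exposure $v$, Eq. (2) is linear, with solution

$$a(t)=a^*(v)+(a_0-a^*(v))e^{-(\kappa v+\mu)t}. \tag{8}$$

The position of its limit relative to a bar $\theta$ is given by

$$(1+\varphi v)(a^*(v)-\theta)=\varphi v(a_{\max}-\theta)-(\theta-a_{\min}). \tag{9}$$

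**Proof of Proposition 1(a).** A student at $a_{\rm prac}$ is deferred when $a^*(1)<\theta_1$. By Eq. (9), this is the stated condition on $\varphi$.

While the student is deferred, Eq. (8) gives $a(s)=a_{\min}+(a_0-a_{\min})e^{-\mu s}$, which stays below $\theta_1$. Now restore $\theta_0$. If $a(s)\ge\theta_0$, exposure is one and competence moves monotonically to $a_{\rm prac}>\theta_0$, never dropping below the bar. Otherwise exposure stays zero and competence tends to $a_{\min}$. The condition $a(s)\ge\theta_0$ is $s\le s^*$. Finally, the drift vanishes when $\mu=0$ and exposure is zero. □

**Floors and recovery times.** The same two equations give the source paper's recovery formulas. Let $a_0<\theta<a_{\rm prac}$, and hold exposure at $\delta$ below the bar. By Eq. (8), competence reaches $\theta$ exactly when $a^*(\delta)>\theta$. By Eq. (9), this means $\delta>(\theta-a_{\min})/[\varphi(a_{\max}-\theta)]$. Solving Eq. (8) gives the crossing time $(\kappa\delta+\mu)^{-1}\log[(a^*(\delta)-a_0)/(a^*(\delta)-\theta)]$.

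**Proof of Proposition 3.** The drift is negative at $a_{\max}$, so $a(t)<a_{\max}$ for all $t>0$. Hence $y(t)$ is finite for $t>0$, and $\dot y=\mu K(y)$. By Eq. (6), $K'(y)\le1-e^y\le-y$ almost everywhere. For $y_1\ge y_2\ge0$, integration gives

$$K(y_1)-K(y_2)\le-\tfrac12(y_1^2-y_2^2)\le-\tfrac12(y_1-y_2)^2 .$$

Apply this to $y(t)$ and the zero $y_\infty$ of $K$, taken in decreasing order. The distance $d=|y-y_\infty|$ then satisfies $\dot d\le-\mu d^2/2$ wherever $d>0$, so it is nonincreasing.

If $d(t)>0$, then $d>0$ on $(0,t]$, where the positive function $1/d$ has derivative at least $\mu/2$. Thus $d(t)\le2/(\mu t)$, and this also holds when $d(t)=0$. Since $0<da/dy\le D$, Eq. (3) follows.

For sharpness, choose a continuously differentiable $\psi:[0,\infty)\to[0,1]$ with $0\le\psi'\le1$, with $\psi(u)=u$ near $0$, and with $\psi(u)=1$ for large $u$. For $\gamma\ge1$, set $\rho=\psi(\gamma y/\varphi)$ and $\rho(a_{\max})=1$. This response is continuously differentiable in $a$ and has gain $\gamma$. Near $y=0$,

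$$K(y)=1+\gamma y-e^y .$$

If $\gamma>1$, then $K(0)=0$, $K'(0)>0$, and $K\to-\infty$, so $K$ has a second zero.

If $\gamma=1$, then $a_\infty=a_{\min}$. A solution with $y(0)>0$ tends to $0$, and never reaches it because $K$ is Lipschitz there. Along this solution, for large $t$,

$$\frac{d}{dt}\frac1y=\mu\,\frac{e^y-1-y}{y^2}\longrightarrow\frac\mu2 .$$

Hence $a(t)-a_{\min}=D(1-e^{-y(t)})\sim2D/(\mu t)$. □

## B LOGISTIC ROUTING

**Proof of Proposition 4.** Write $m=a_{\min}$ and $p=a_{\rm prac}$. The drift is affine in exposure, so

$$\dot a/\mu=\rho_T(a)\,(1+\varphi)(p-a)-(1-\rho_T(a))\,(a-m).$$

This is positive at $m$ and negative on $[p,a_{\max}]$. On $(m,p)$, it has the sign of the logarithm of the ratio of its two terms,

$$W(a)=\frac{\ell(a)-\ell(\theta)}T+\log\frac{(1+\varphi)(p-a)}{a-m}.$$

The function $W$ tends to $+\infty$ at $m$ and to $-\infty$ at $p$. Multiplying $W'$ by the positive quantity $T(a-m)(p-a)/\ell'(a)$ gives

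$$Q(a)=(a-m)(p-a)-\frac{T(p-m)}{\ell'(a)} .$$

(a) For the three links, $1/\ell'$ equals $a$, $a-c$, and $a(1-a)$. Thus $Q$ is a polynomial of degree at most two, and it is nonzero because $Q(m)<0$. By Rolle's theorem, $W$ has at most three zeros. The drift has constant sign between consecutive equilibria, so they cannot both attract.

(b) For the log link, the identity $(\sqrt p-\sqrt m)^2=(p-m)T_c$ gives

$$Q(a)=-(a-\sqrt{mp})^2-(p-m)(T-T_c)\,a .$$

If $T\ge T_c$, then $Q<0$ on $(m,p)$ except possibly at one point, so $W$ decreases strictly. The drift has one zero and points toward it elsewhere. Global attraction follows as in Section 4.

If $T<T_c$, then $W'(\sqrt{mp})>0$. Since $\log\theta$ takes every real value, we can choose $\theta>0$ with $W(\sqrt{mp})=0$. The endpoint limits of $W$ then force another zero on each side. □

**Agreement with the source formula.** Substituting $\varphi D=(1+\varphi)(p-m)$ and $\varphi a_{\max}+a_{\min}=(1+\varphi)p$ into Eq. (12) of the source paper gives our Eq. (4). As its authors point out, the center that realizes this threshold can lie outside the competence interval.
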